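\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\graph}{\mathcal{G}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\bldf}{\boldsymbol{f}}
\newcommand{\bldw}{\boldsymbol{w}}
\newcommand{\bldh}{\boldsymbol{h}}
\newcommand{\bldz}{\boldsymbol{z}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}

\title{Linear-programming Pseudocodewords and\\ Iterated Cyclic Lifts of the Tanner Graph}
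\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the equivalence between linear-programming (LP) pseudocodewords and graph-cover pseudocodewords by restricting the covers. Consider a code over a commutative ring with $q$ elements, each of whose parity checks has at least three invertible coefficients, and let $\ell$ be a prime not dividing $q$. We prove that the covers obtained by repeated cyclic lifts of order $\ell$ already yield a dense subset of the LP decoding polytope. For odd $q$, repeated double covers are therefore enough. Every LP pseudocodeword with positive entries has a multiple which is realized exactly on a disjoint union of such covers. When $\ell$ divides $q$, density fails for some code, but one further cover of degree at most $q^2$ restores it; this last statement also holds over non-commutative rings. Over a field of characteristic other than $\ell$, we determine exactly which parity-check matrices have the density property.
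\end{abstract}

\section{Introduction}

Codes over non-binary rings are a natural match for higher-order modulation, and low-density parity-check codes over such rings can be decoded by algorithms which act locally on the Tanner graph. A local algorithm cannot tell this graph from its finite covers. The codewords of the covers, known as \emph{pseudocodewords}, thus compete with the transmitted codeword.

For binary codes, linear-programming (LP) decoding was introduced in~\cite{Feldman}, and the rational points of its polytope were identified with the normalized codewords of finite covers in~\cite{VK}. Flanagan, Skachek, Byrne and Greferath~\cite{FSBG} constructed the LP decoder over finite rings, and proved that LP pseudocodewords and graph-cover pseudocodewords coincide in that setting. A version for general factor graphs appears in~\cite{RT}. The pseudocodewords were described by inequalities and congruences in~\cite{KLVW} for binary codes and in~\cite{Skachek} for ternary codes. The smallest degree of a realizing cover, and the existence of connected realizations, were studied for binary codes in~\cite{Axvig}. In these results, the permutations which define the cover are unrestricted. The covers used in code design are much more special: they are usually \emph{cyclic lifts}, given by circulant matrices, and are sometimes built in stages~\cite{MSC}.

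In this work, we show that repeated cyclic lifts of a single prime order $\ell$ can take the place of arbitrary covers. Suppose that the ring has $q$ elements, and that each parity check has at least three invertible coefficients. If the ring is commutative and $\ell\nmid q$, then the normalized codewords of these lifts are dense in the LP polytope (Theorem~\ref{thm:main}). The condition $\ell\nmid q$ cannot be dropped for any ring. If one last cover of degree at most $q^2$ is allowed, density holds for all finite rings with identity and all primes. For a field with $\ell\nmid q$ we remove the assumption on the checks and obtain a necessary and sufficient condition (Theorem~\ref{thm:field}). In particular, repeated double covers give a dense set for \emph{every} ternary parity-check matrix, and repeated cyclic triple covers do so for \emph{every} binary one. To our knowledge, no such equivalence was previously known even in the binary case.

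The proof starts from a word which violates only a small fraction of the checks. This preliminary step adapts the recursive construction of symmetric means of Es-Sahib and Heinich~\cite{EH} (see also~\cite{ALM}). It is close in spirit to a theorem of Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ}, according to which the basic LP solves a finite-valued constraint language whenever the language has a symmetric fractional polymorphism of arity two. As shown in~\cite{KTZ}, that implication is false in the presence of hard constraints, and parity checks are hard constraints. Our main contribution is the next step, in which all violated checks are repaired by further cyclic lifts of order $\ell$ while few symbols are changed.

We end with two examples which mark the limits of the result. A boundary point of the polytope may be attained only in the limit, and the number of lifts cannot in general be bounded.

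\section{General Settings}

Throughout, $\rrr$ is a finite ring with identity having $q\ge2$ elements, and $\ell$ is a prime. Let $\cH$ be an $m\times n$ parity-check matrix over $\rrr$. Its Tanner graph $\graph$ has variable vertices $u_1,\dots,u_n$ and check vertices $v_1,\dots,v_m$. Each nonzero entry $\cH_{j,i}$ gives an edge $e$ between $v_j$ and $u_i$, with label $\cH_e=\cH_{j,i}$. We also permit Tanner graphs with parallel edges, each with its own label. Write $\cE_j$ for the set of edges at $v_j$, $\Delta$ for the maximum degree of $\graph$, and
\[
\code_j=\Big\{b\in\rrr^{\cE_j}\;:\;\sum_{e\in\cE_j}\cH_e\,b_e=0\Big\}\;.
\]

The decoding polytope $\cQ$ of~\cite{FSBG} consists of the pairs $(\bldf,\bldw)$ in which each $f_i$ is a probability vector on $\rrr$, each $w_j$ is a probability vector on $\code_j$, and
\[
f_i(\alpha)=\sum_{b\in\code_j,\;b_e=\alpha}w_j(b)
\]
for every $\alpha\in\rrr$ and every edge $e$ between $v_j$ and $u_i$. (We retain the redundant coordinates $f_i(0)$.) The LP decoder minimizes a linear cost $\sum_{i,\alpha}\lambda_i(\alpha)f_i(\alpha)$ over $\cQ$. An \emph{LP pseudocodeword} is an integer vector $(\bldh,\bldz)=M(\bldf,\bldw)$, where $(\bldf,\bldw)\in\cQ$ and $M$ is a positive integer.

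\begin{definition}
A \emph{cover} of a Tanner graph is given by a finite set $\Omega$, the \emph{fibre}, and a permutation $\pi_e$ of $\Omega$ for each edge $e$. Each vertex $y$ is replaced by the vertices $(y,\omega)$, $\omega\in\Omega$. An edge $e$ from a check $v$ to a variable $u$ is replaced by edges from $(v,\omega)$ to $(u,\pi_e\omega)$, which inherit its label. The \emph{degree} of the cover is $|\Omega|$.
\end{definition}

A \emph{word} $x$ on a cover $\cY$ of $\graph$ assigns an element of $\rrr$ to each variable vertex. Its \emph{weight} $\wt(x)$ is the fraction of variable vertices at which it is nonzero, and its \emph{defect} $\dft(x)$ is the fraction of check vertices which it violates. It is a \emph{codeword} if it violates no check. The \emph{type} $\tau(x)=(\bldf,\bldw)$ records the distribution $f_i$ of the symbols on the copies of $u_i$, and the distribution $w_j$ of the local words in $\rrr^{\cE_j}$ seen by the copies of $v_j$. Types are compared in the maximum norm. A word on $\cY$ is also regarded as a word on any cover of $\cY$, by setting $x(y,\omega)=x(y)$. This preserves weight, defect and type.

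The result which we strengthen is the following.

\begin{theorem}[\cite{FSBG}]\label{thm:source}
The LP pseudocodewords are exactly the vectors $M\tau(p)$, where $p$ is a codeword on a cover of $\graph$ and $M$ is the degree of that cover.
\end{theorem}

The statement in~\cite{FSBG} concerns $\bldh$, but its proof gives $\bldz$ as well. One takes $h_i(\alpha)$ copies of $u_i$ carrying $\alpha$ and $z_j(b)$ copies of $v_j$ carrying $b$, and along each edge one matches copies which agree on the symbol.

\begin{definition}
A \emph{cyclic lift of order $N$} is a cover with fibre $\zz_N$ in which every $\pi_e$ is a translation. An \emph{$\ell$-tower} of height $L\ge0$ over a Tanner graph is the result of $L$ successive cyclic lifts of order $\ell$.
\end{definition}

Thus a cyclic lift replaces each entry of the parity-check matrix by that entry times a circulant permutation matrix. Every double cover is a cyclic lift.

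We call $\Omega=\zz_\ell^L$ an \emph{$\ell$-fibre}, and denote by $W(\Omega)$ the group of permutations of the form
\[
(\omega_1,\dots,\omega_L)\longmapsto\big(\omega_1+\phi_1,\;\omega_2+\phi_2(\omega_1),\;\dots,\;\omega_L+\phi_L(\omega_1,\dots,\omega_{L-1})\big)\;.
\]
Its order is a power of $\ell$. We use the following elementary facts.
\begin{itemize}
\item[(T1)] The $\ell$-towers are exactly the covers with an $\ell$-fibre $\Omega$ and with all $\pi_e\in W(\Omega)$. An $\ell$-tower over an $\ell$-tower is an $\ell$-tower.
\item[(T2)] If $g\in W(\Omega)$, and $g_\omega\in W(\Omega')$ for each $\omega$, then $(\omega,\omega')\mapsto(g\omega,g_\omega\omega')$ belongs to $W(\Omega\times\Omega')$.
\item[(T3)] If $N$ is a power of $\ell$, we view $\zz_N$ as an $\ell$-fibre by listing base-$\ell$ digits, the least significant first. Translations then belong to $W(\zz_N)$. In particular, every $W(\Omega)$ contains a permutation with a single cycle.
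\item[(T4)] Each component of an $\ell$-tower over a connected graph is an $\ell$-tower over that graph. Indeed, a cyclic lift of prime order of a connected graph is either connected or a union of disjoint copies of it.
\end{itemize}

\noindent{\bf Unit Condition.}
At every check vertex of $\graph$, at least three edges are labelled by units of $\rrr$.

\medskip
Over a field, this says only that every check has degree at least three.

\section{Approximate Codewords in Towers}

In this section no condition is placed on $\rrr$, $\cH$ or $\ell$. Write $[M]=\{1,\dots,M\}$. For two maps $A,B$ on the same $\ell$-fibre $\Omega$, put
\[
D(A,B)=\min_{g\in W(\Omega)}\;\Pr_{\omega}\big[A(g\omega)\ne B(\omega)\big]\;,
\]
where $\omega$ is uniform. This is a pseudometric, familiar from Vershik's theory of filtrations~\cite{Vershik}. A map $T:\Omega\to[M]$ is \emph{$\delta$-symmetric} if $D(T,\sigma\circ T)\le\delta$ for every permutation $\sigma$ of $[M]$. The frequencies of any two values of such a map differ by at most $\delta$, so each is within $\delta$ of $1/M$.

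\begin{lemma}\label{lem:sym}
For every $M\ge2$ and $\delta>0$, there is a $\delta$-symmetric map from some $\ell$-fibre to $[M]$.
\end{lemma}

\pf We use the recursion of~\cite{EH,ALM}, by induction on $M$. For $M=2$, let $N$ be a large power of $\ell$, and let $T$ equal $1$ on the first $\lfloor N/2\rfloor$ elements of $\zz_N$ and $2$ on the rest. Translation by $\lfloor N/2\rfloor$ shows that $T$ is $(1/N)$-symmetric.

Let $M\ge3$, and let $T:\Omega\to[M-1]$ be $\eta$-symmetric, with $\eta\le1/4$. For maps $A_1,\dots,A_{M-1}$ on a common $\ell$-fibre, define
\[
T[A_1,\dots,A_{M-1}](\omega,\omega')=A_{T(\omega)}(\omega')\;.
\]
By (T2), this operation has two properties.
\begin{itemize}
\item[(a)] Replacing each $A_k$ by $B_k$ moves the result by at most $\sum_k\Pr[T=k]\,D(A_k,B_k)$.
\item[(b)] Reordering the arguments moves the result by at most $\eta$.
\end{itemize}
For $k\in[M]$, let $A_k^0$ be the map with value $k$ on a one-point fibre. Let $A_k^{s+1}$ be the result of applying $T$ to the list $A_1^s,\dots,A_M^s$ with $A_k^s$ left out. Set
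\[
d_s=\max_{k,k'}D(A_k^s,A_{k'}^s)\;,\qquad
d'_s=\max_{k,\sigma}D(\sigma\circ A_k^s,A_{\sigma(k)}^s)\;.
\]
Then $d_0=1$ and $d'_0=0$. After reordering, the lists which omit $k$ and $k'$ differ in one place, and each value of $T$ has frequency at most $3/4$. Hence $d_{s+1}\le\eta+\frac34d_s$.

Next, $\sigma\circ A_k^{s+1}$ is obtained by applying $T$ to the maps $\sigma\circ A_t^s$, $t\ne k$. Replacing these by $A_{\sigma(t)}^s$ and reordering gives $d'_{s+1}\le d'_s+\eta$. Therefore
\[
D(A_1^s,\sigma\circ A_1^s)\le d_s+d'_s\le(3/4)^s+(s+4)\eta\;.
\]
Choose $s$ large, and then $\eta$ small.\qed

\begin{proposition}\label{prop:approx}
For every $(\bldf,\bldw)\in\cQ$ and $\varepsilon>0$, there is a word $x$ on an $\ell$-tower $\cY$ over $\graph$ such that $\|\tau(x)-(\bldf,\bldw)\|\le\varepsilon$ and $\dft(x)\le\varepsilon$. If $\graph$ is connected and is not a tree, then $\cY$ may be taken to be connected.
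\end{proposition}

\pf We may assume that $(\bldf,\bldw)$ is rational. By Theorem~\ref{thm:source}, it is the type of a codeword $p$ on a cover with fibre $[M]$, $M\ge2$, and permutations $\sigma_e$. Take a $\delta$-symmetric map $T:\Omega\to[M]$, and choose $\pi_e\in W(\Omega)$ such that
\begin{equation}\label{eq:intertwine}
T(\pi_e\omega)=\sigma_eT(\omega)
\end{equation}
for all but a fraction $\delta$ of the points $\omega$. On the resulting tower, put $x(u_i,\omega)=p(u_i,T(\omega))$. For each $j$, outside a fraction $\Delta\delta$ of the points $\omega$, the local word of $x$ at $(v_j,\omega)$ is that of $p$ at $(v_j,T(\omega))$. As $\delta\to0$, the distribution of $T$ tends to the uniform one. Hence $\tau(x)\to\tau(p)$ and $\dft(x)\to0$.

For the last assertion, renumber the copies of each vertex so that $\sigma_e$ is the identity on a spanning tree, and take $\pi_e$ to be the identity there. Fix an edge $e_0$ outside the tree, a permutation $o\in W(\Omega)$ with a single cycle, and a large power $N$ of $\ell$. Pass to the fibre $\zz_N\times\Omega$, where $T$ ignores the first coordinate and the permutations $\pi_e$, $e\ne e_0$, leave it fixed. On $e_0$ use
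\[
(t,\omega)\longmapsto
\begin{cases}
(t+1,\;\pi_{e_0}\omega)&\text{if }t\ne N-1\;,\\
(0,\;o\,\pi_{e_0}^{1-N}\omega)&\text{if }t=N-1\;.
\end{cases}
\]
The $N$-th power of this permutation sends $(0,\omega)$ to $(0,o\omega)$. It therefore has a single cycle, and the tower is connected. Equation~(\ref{eq:intertwine}) now fails on a fraction at most $\delta+1/N$, so the previous estimate still applies.\qed

\section{Cancellation of a Parity Check}

The next lemma provides one function which can be made to satisfy any check with three unit coefficients, solely by a choice of permutations in $W(\Omega)$. This is where the condition $\ell\nmid q$ enters.

\begin{lemma}\label{lem:cancel}
Let $\Lambda$ be a finite commutative ring with identity, with $\ell\nmid|\Lambda|$. There are an $\ell$-fibre $\Omega$ and a function $\Phi:\Omega\to\Lambda$, taking the value $1$ at some point, with the following property. For all units $a_1,a_2,a_3\in\Lambda$ and all $a_4\in\Lambda$, there exist $g_1,\dots,g_4\in W(\Omega)$ such that
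\begin{equation}\label{eq:cancel}
\sum_{k=1}^4a_k\,\Phi(g_k\omega)=0\qquad\text{for all }\omega\in\Omega\;.
\end{equation}
\end{lemma}

\pf It is enough to find such a function for one quadruple $(a_1,\dots,a_4)$. The product $\Phi_1(\omega^{(1)})\Phi_2(\omega^{(2)})\cdots$ of the functions for all quadruples, defined on the product of their fibres, then serves for all of them, since we may permute only the relevant factor.

Put $a=-a_2/a_1$, $b=-a_3/a_1$, $c=-a_4/a_1$ and $\mu=a/b$. Choose $\nu\ge2$ with $a^\nu=\mu^\nu=1$. Let $U$ be the module of functions $\zz_\ell\to\Lambda$ whose values sum to zero, and let $S$ be the shift $(S\varphi)(s)=\varphi(s+1)$. On $U$ we have $\sum_{k\in\zz_\ell}S^k=0$. For a $\Lambda$-linear map $\xi:U\to U$, define an invertible map of $U^{\nu+1}$ by
\[
F_\xi(x_0,\dots,x_\nu)=(x_1,\dots,x_\nu,\;bx_0+\xi x_1)\;.
\]
Call $F_\xi$ \emph{admissible} if $\xi=aS^k+cS^{k'}$ for some $k,k'\in\zz_\ell$. Let $\Gamma$ be the finite group generated by the admissible maps. The elements which can be written as words in these maps with exponent sum zero form a normal subgroup $\Gamma_0$. For $i\ne j$, let $E_{i,j}(\xi)$ be the map which adds $\xi x_j$ to $x_i$. For distinct $i,j,k$ we have the commutator identity
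\begin{equation}\label{eq:comm}
[E_{i,j}(\xi),E_{j,k}(\xi')]=E_{i,k}(\xi\xi')\;.
\end{equation}

\begin{enumerate}
\item \emph{The map $F_0$ is a word of exponent sum one.}
Since $F_\xi=E_{\nu,0}(\xi)F_0$, we have $F_\xi F_{\xi'}^{-1}=E_{\nu,0}(\xi-\xi')$. The maps $\xi$ with $E_{\nu,0}(\xi)\in\Gamma_0$ thus form an additive group containing $a(S^k-1)$ and $c(S^k-1)$ for all $k$. Summing over $k$ shows that it contains $-\ell a$ and $-\ell c$. As $\ell$ is invertible modulo $|\Lambda|$, it contains $a$ and $c$. The claim follows from $F_0=E_{\nu,0}(-a-c)F_{a+c}$.

\item \emph{The maps $E_{0,\nu}(1)$ and $E_{\nu,0}(1)$ belong to $\Gamma_0$.}
Direct calculation gives
\[
F_0^{-1}E_{\nu,0}(a)F_0=E_{0,1}(\mu)\;,\qquad
F_0^{-1}E_{i,i+1}(\mu)F_0=E_{i+1,i+2}(\mu)\quad(0\le i\le\nu-2)\;.
\]
Hence $E_{i,i+1}(\mu)\in\Gamma_0$ for $0\le i<\nu$. By~(\ref{eq:comm}), $\Gamma_0$ contains $E_{1,\nu}(\mu^{\nu-1})=E_{1,\nu}(\mu^{-1})$, and so it contains
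\[
[E_{0,1}(\mu),E_{1,\nu}(\mu^{-1})]=E_{0,\nu}(1)\;,\qquad
[E_{1,\nu}(\mu^{-1}),E_{\nu,0}(a)]=E_{1,0}(\mu^{-1}a)\;.
\]
Moreover,
\[
\big[\,[E_{\nu,0}(a^k),E_{0,1}(\mu)],\;E_{1,0}(\mu^{-1}a)\,\big]=E_{\nu,0}(a^{k+1})\;.
\]
By induction on $k$, the group $\Gamma_0$ contains $E_{\nu,0}(a^\nu)=E_{\nu,0}(1)$.

\item \emph{There is a closed orbit whose length is a power of $\ell$.}
Let $\varphi=(1,-1,0,\dots,0)\in U$ and $X=(0,\varphi,\dots,\varphi)$. The map $B=E_{0,\nu}(-1)E_{\nu,0}(1)F_0$ fixes $X$, since its factors act by
\[
(0,\varphi,\dots,\varphi)\mapsto(\varphi,\dots,\varphi,0)\mapsto(\varphi,\dots,\varphi,\varphi)\mapsto(0,\varphi,\dots,\varphi)\;.
\]
By the first two steps, $B$ is a word of exponent sum one. Let $P=|\Gamma|$. Replacing each inverse by a $(P-1)$-th power expresses $B$ as a product of $N_0$ admissible maps, where $N_0\equiv1\pmod P$.

Take a power $N\ge PN_0$ of $\ell$, and write $N=kN_0+k'P$ with $0\le k<P$ and $k'\ge0$. Then $B^kF_{a+c}^{k'P}$ is a product of exactly $N$ admissible maps, and it fixes $X$.

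\item \emph{Construction of $\Phi$.}
Apply these $N$ maps to $X$ one at a time, and let $x_t\in U$ be the zeroth component after $t$ steps. Since the orbit closes, we may read $t$ in $\zz_N$, and the state after $t$ steps is $(x_t,\dots,x_{t+\nu})$. For suitable $k_t,k'_t\in\zz_\ell$, we thus have
\[
x_{t+\nu+1}(s)=a\,x_{t+1}(s+k_t)+b\,x_t(s)+c\,x_{t+1}(s+k'_t)\;.
\]
On $\Omega=\zz_N\times\zz_\ell$ put $\Phi(t,s)=x_t(s)$. It takes the value $1$, because $x_1=\varphi$. Let $g_1,g_2,g_3,g_4$ send $(t,s)$ to
\[
(t+\nu+1,\,s)\;,\quad(t+1,\,s+k_t)\;,\quad(t,\,s)\;,\quad(t+1,\,s+k'_t)\;,
\]
respectively. These permutations lie in $W(\Omega)$ by (T2) and (T3), and the recurrence is~(\ref{eq:cancel}).\qed
\end{enumerate}

\section{Repair of Approximate Codewords}

In this section we assume the Unit Condition. At each check of $\graph$, fix three edges with unit labels, call them \emph{marked}, and give them the \emph{classes} $k(e)=1,2,3$. All other edges have class $k(e)=4$. Edges of covers inherit their classes.

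Changing a symbol to repair one check may violate the other checks on that symbol. We first construct a tower in which the changes can be confined to a small set of vertices.

Choose distinct powers of two $s_{j,k}$, for $1\le j\le m$ and $1\le k\le4$. Let $N$ be a power of $\ell$ which exceeds twice the largest of them. The differences $s_{j,k}-s_{j,k'}$, $k\ne k'$, are then nonzero and pairwise distinct in $\zz_N$. Put
\[
K=m\Delta^2\;,\qquad\kappa=\tfrac12\log_K\frac{N}{N-1}\;,
\]
so that $0<\kappa\le1/2$.

Let $x$ be a word on a cover $\cY$ of $\graph$, with defect $\delta\in(0,1)$, and let $r=\lceil\frac12\log_K(1/\delta)\rceil$. Two variable vertices are one step apart if they share a check. The \emph{level} $\rho(y)$ of a variable vertex $y$ is the smaller of $r$ and the number of steps from $y$ to a neighbour of a violated check. For each check $v$ of $\cY$, we can choose $\iota(v)\in[r]$ such that all neighbours of $v$ have level $\iota(v)-1$ or $\iota(v)$.

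Define an $\ell$-tower $\cY^*$ over $\cY$, with fibre $\zz_N^r$, as follows. If $e$ is an edge at a copy $v$ of $v_j$, then $\pi_e$ subtracts $s_{j,k(e)}$ from coordinate $\iota(v)$ and fixes the other coordinates. Call a variable vertex $(y,t)$ of $\cY^*$ \emph{free} if $t_1,\dots,t_{\rho(y)}$ are all nonzero.

\begin{lemma}\label{lem:free}
The tower $\cY^*$ has the following properties.
\begin{enumerate}
\item The fraction of variable vertices which are free is at most $(K+1)\delta^\kappa$.
\item Every neighbour of a check violated by $x$ is free.
\item At each check, either no neighbour is free, or at least two marked edges lead to free vertices.
\item Suppose that $\Lambda\supseteq\rrr$ is a commutative ring with the same identity, in which every element is a sum of two units. Then there is a $\Lambda$-valued word $\zeta$ on $\cY^*$ which is a unit at each free vertex, is zero elsewhere, and satisfies every check at which some marked edge leads to a non-free vertex.
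\end{enumerate}
\end{lemma}

\pf
\begin{enumerate}
\item If $\cY$ has degree $M$, it has $\delta mM$ violated checks. At most $\delta mM\Delta^{2r}$ of its variable vertices have level below $r$, which is a fraction at most $K^r\delta\le K\sqrt\delta$. Over a vertex of level $r$, the free fraction is $(1-1/N)^r\le\delta^\kappa$.

\item These neighbours lie over vertices of level zero.

\item Consider a check $(v,t)$ over $v_j$, and write $\iota=\iota(v)$. If one of $t_1,\dots,t_{\iota-1}$ is zero, no neighbour is free. Otherwise, an edge $e$ can lead to a non-free vertex only if $t_\iota=s_{j,k(e)}$. This holds for at most one class.

\item We choose a unit-valued function $\gamma:\zz_N\to\Lambda$ such that
\begin{equation}\label{eq:gamma}
\sum_{e\in\cE_j,\;k(e)\ne k}\cH_e\,\gamma(s_{j,k}-s_{j,k(e)})=0\qquad(1\le j\le m,\;1\le k\le3)\;.
\end{equation}
Different equations involve different arguments of $\gamma$. In each equation, set $\gamma(s_{j,k}-s_{j,4})=1$. The two marked terms can be made equal to any two units, so the equation can be solved. At the unused arguments let $\gamma=1$.

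Put $\zeta(y,t)=\gamma(t_1)\cdots\gamma(t_r)$ at free vertices, and $\zeta=0$ elsewhere. Suppose that the marked edge of class $k$ at $(v,t)$ leads to a non-free vertex. If no neighbour is free, the check is satisfied. Otherwise, by the proof of part~3, we have $t_\iota=s_{j,k}$, and all other edges lead to free vertices. The check sum is then $\prod_{i\ne\iota}\gamma(t_i)$ times the left side of~(\ref{eq:gamma}).\qed
\end{enumerate}

\begin{theorem}\label{thm:repair}
Assume the Unit Condition. There are constants $C,\kappa>0$, depending only on $\rrr$, $\graph$ and $\ell$, such that the following holds. For every word $x$ on a cover $\cY$ of $\graph$, there is a codeword $c$ on a cover $\cY'$ of $\cY$ with
\[
\wt(x-c)\le C\,\dft(x)^\kappa\;.
\]
\begin{enumerate}
\item If $\rrr$ is commutative and $\ell\nmid q$, then $\cY'$ may be taken to be an $\ell$-tower over $\cY$.
\item For all $\rrr$ and $\ell$, it may be taken to be a cover of degree $q^2$ of an $\ell$-tower over $\cY$.
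\end{enumerate}
\end{theorem}

\pf Let $\delta=\dft(x)$. If $\delta=0$ take $c=x$, and if $\delta=1$ take $c=0$. Assume now that $0<\delta<1$, and put $\eta=(K+1)\delta^\kappa$.

\begin{enumerate}
\item For a finite commutative ring $A$, let
\[
A^+=A[X]\Big/\Big(1+\prod_{\alpha\in A}(X-\alpha)\Big)\;.
\]
This is a finite free $A$-module with a basis containing $1$, and $X-\alpha$ is a unit in it for every $\alpha\in A$. Since $X$ and $X-1$ are both units, $A^+$ has no residue field with two elements. It follows that every element of $A^+$ is a sum of two units. Indeed, $A^+$ is a product of local rings, and in each factor we may choose a first summand whose residue differs both from zero and from that of the given element.

Put $\rrr_1=\rrr^+$ and $\rrr_2=\rrr_1^+$, and let $\theta\in\rrr_2$ be the element adjoined in the second extension. If $\alpha\in\rrr_1$ and $\alpha'$ is a unit of $\rrr_1$, then $\alpha+\theta\alpha'$ is a unit of $\rrr_2$. Fix an $\rrr$-linear map $\psi:\rrr_2\to\rrr$ with $\psi(1)=1$. The order of $\rrr_2$ is a power of $q$, so Lemma~\ref{lem:cancel} gives a function $\Phi:\Omega\to\rrr_2$. Let $\beta>0$ be the fraction of points at which $\Phi=1$. It depends only on $\rrr$ and $\ell$.

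Form $\cY^*$, take $\zeta$ from Lemma~\ref{lem:free} with $\Lambda=\rrr_1$, and set $\tilde x=x+\theta\zeta$. We construct a tower over $\cY^*$ with fibre $\Omega$, on which
\[
(y,\omega)\longmapsto\tilde x(y)\,\Phi(\omega)
\]
is a codeword over $\rrr_2$. Every edge belongs to exactly one check, so the permutations can be chosen separately at each check.
\begin{itemize}
\item Suppose that all three marked edges lead to free vertices. Let $a_k$ be the contribution of the edges of class $k$ to the check sum of $\tilde x$. Then $a_1,a_2,a_3$ are units. Take $g_1,\dots,g_4$ as in~(\ref{eq:cancel}), and put $\pi_e=g_{k(e)}$.
\item Otherwise, both $x$ and $\zeta$ satisfy the check, by parts 2 and 4 of Lemma~\ref{lem:free}. Take all $\pi_e$ to be the identity.
\end{itemize}
Applying $\psi$ to each symbol gives a codeword $c_1$ over $\rrr$ on the same tower. If $y$ is not free, then $c_1(y,\omega)=x(y)\psi(\Phi(\omega))$, and so $x-c_1$ vanishes at $(y,\omega)$ whenever $x(y)=0$ or $\Phi(\omega)=1$. Hence
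\[
\wt(x-c_1)\le(1-\beta)\wt(x)+\eta\;,\qquad\dft(x-c_1)=\delta\;.
\]
The defect is unchanged because $c_1$ is a codeword. We may therefore repeat the construction with $x-c_1$ in place of $x$, and with the same $\beta$ and $\eta$. After $s$ rounds, we have a codeword $c=c_1+\dots+c_s$ on an $\ell$-tower over $\cY$ with
\[
\wt(x-c)\le(1-\beta)^s+\eta/\beta\;.
\]
For large $s$ this is at most $2\eta/\beta$.

\item We construct a cover of $\cY^*$ with fibre $\rrr\times\rrr$. Let $c(y,(\alpha,\alpha'))$ equal $\alpha$ if $y$ is free, and $x(y)$ otherwise. Then $\wt(x-c)\le\eta$.

A check with no free neighbour is satisfied by $x$, and there we use identity permutations. Any other check has marked edges $e_1,e_2$ which lead to free vertices. Use the identity on $e_1$, and the swap $(\alpha,\alpha')\mapsto(\alpha',\alpha)$ on all edges other than $e_1,e_2$. At the copy $(\alpha,\alpha')$ of the check, the total contribution of these other edges is a function $s(\alpha')$ of $\alpha'$ alone. The map
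\[
\pi_{e_2}(\alpha,\alpha')=\Big(-\cH_{e_2}^{-1}\big(\cH_{e_1}\alpha+s(\alpha')\big),\;\alpha'\Big)
\]
is a permutation, and with this choice every copy of the check is satisfied.\qed
\end{enumerate}

\section{Equivalence for Towers of Cyclic Lifts}

We now combine the preceding results. Say that a class of covers of $\graph$ \emph{suffices} if the types of the codewords on its members are dense in $\cQ$.

\begin{theorem}\label{thm:main}
Let $\rrr$ be a finite ring with identity having $q$ elements, and let $\ell$ be a prime.
\begin{enumerate}
\item If $\rrr$ is commutative and $\ell\nmid q$, then the $\ell$-towers suffice for every $\graph$ satisfying the Unit Condition.
\item For all $\rrr$ and $\ell$, the covers of degree at most $q^2$ of $\ell$-towers suffice for every $\graph$ satisfying the Unit Condition.
\item If $\ell\mid q$, there is a parity-check matrix over $\rrr$ which satisfies the Unit Condition and for which the $\ell$-towers do not suffice.
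\end{enumerate}
In parts 1 and 2, every LP pseudocodeword $(\bldh,\bldz)$ with all entries positive has a positive integer multiple which is realized exactly on a disjoint union of covers from the class. If $\graph$ is connected and is not a tree, the connected members of the class already suffice.
\end{theorem}

\pf We prove parts 1 and 2 together. Given a point of $\cQ$, take $x$ and $\cY$ from Proposition~\ref{prop:approx}, and then $c$ and $\cY'$ from Theorem~\ref{thm:repair}. By (T1), $\cY'$ belongs to the stated class. We have
\[
\|\tau(c)-\tau(x)\|\le n\Delta\,\wt(x-c)\le n\Delta\,C\varepsilon^\kappa\;,
\]
and density follows on letting $\varepsilon\to0$.

If $\cY$ is connected, replace $\cY'$ by a component on which the weight of $x-c$ is smallest. This component covers $\cY$, so $x$ retains its type there, and the same estimate holds. By (T4), the component belongs to the class.

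Now let $(\bldh,\bldz)=M(\bldf,\bldw)$ have positive entries. The polytope $\cQ$ is the intersection of an affine space with the nonnegative orthant, so $(\bldf,\bldw)$ lies in its relative interior. By density, this point lies in a simplex whose vertices are types of codewords on covers from the class. All these points are rational, and so are the barycentric coordinates. The type on a disjoint union is the average of the types on its parts, weighted by degree. Suitable numbers of copies of the covers therefore give a codeword of type exactly $(\bldf,\bldw)$, on a cover whose degree is divisible by $M$.

For part 3, consider
\begin{equation}\label{eq:H0}
\cH=\begin{pmatrix}1&1&1&1\\0&1&1&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix}\;.
\end{equation}
Subtracting the other rows from the first shows that the only codeword is zero. We claim that no $\ell$-tower carries a nonzero codeword $c$ with $\ell c=0$. On a cyclic lift of order $\ell$, the codewords with $\ell c=0$ form an $\ell$-group, on which $\zz_\ell$ acts by translating the fibre. If this group is nontrivial, it has a nonzero fixed element, and that element comes from a codeword on the graph below. The claim follows by induction on the height.

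The group of codewords on an $\ell$-tower thus has order prime to $\ell$, and no symbol of additive order $\ell$ occurs in any codeword. Such symbols exist in $\rrr$, since $\ell\mid q$. Each of them has mass $1/q$ at the point of $\cQ$ where all $f_i$ and $w_j$ are uniform.\qed

The first consequence is immediate from density.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(1), for every real cost vector, the optimum of the LP decoder equals the infimum of the cost of $\tau(c)$ over all codewords $c$ on $\ell$-towers. In particular, an LP pseudocodeword of negative cost exists if and only if some $\ell$-tower carries a codeword of negative cost.
\end{corollary}

The towers can also be chosen in advance, with no reference to the ring, the edge labels or the pseudocodeword. Let $\graph_0=\graph$. Given $\graph_k$ with edge set $\cE$, form the cover with fibre $\zz_\ell^{\cE}$ in which $\pi_e$ adds $1$ to coordinate $e$. Let $\graph_{k+1}$ be one of its components. This is the usual mod-$\ell$ homology cover.

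\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(1), suppose that $\graph$ is connected and is not a tree. Then the set of types of codewords on $\graph_k$ converges to $\cQ$ in the Hausdorff metric.
\end{corollary}

\pf We show by induction that $\graph_k$ covers every connected $\ell$-tower of height $k$. Suppose that $y\mapsto\bar y$ is a covering map from $\graph_k$ to $\cY$, and that $\cY'$ is a connected cyclic lift of $\cY$ with shifts $\phi(\cdot)\in\zz_\ell$. Then $(y,t)\mapsto(\bar y,\sum_et_e\,\phi(\bar e))$ restricts to a covering map from $\graph_{k+1}$ to $\cY'$.

Types are preserved on passing to a cover. The sets in question therefore increase with $k$, and their union is dense by Theorem~\ref{thm:main}. Since $\cQ$ is compact, the result follows.\qed

We next treat an arbitrary parity-check matrix over a field. A check of degree one forces its variable to be zero. Repeatedly delete such variables, together with their edges and with any checks left without edges, and call the remaining graph $\graph^\circ$. A check of degree two in $\graph^\circ$ has the form $c_{i'}=\mu c_i$, with a multiplier $\mu\ne0$. The \emph{gain} of an oriented cycle which passes only through such checks is the product of the multipliers along it. Let $A$ be the multiplicative group generated by all gains. It is cyclic, and its order divides $q-1$.

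\begin{theorem}\label{thm:field}
Let $\rrr$ be a field with $q$ elements, let $\ell\nmid q$, and let $\cH$ be arbitrary.
\begin{enumerate}
\item There is a cyclic lift $\graph'$ of $\graph$, of order $|A|$, such that the $\ell$-towers over $\graph'$ suffice.
\item The $\ell$-towers over $\graph$ suffice if and only if $|A|$ is a power of $\ell$ (possibly $1$).
\end{enumerate}
\end{theorem}

\pf The deleted variables are zero at every point of $\cQ$ and in every codeword on a cover. A codeword on a cover of $\graph^\circ$ extends by zeros, with identity permutations on the deleted edges. We may therefore assume that $\graph=\graph^\circ$.
\begin{enumerate}
\item Rescale the variables so that the multipliers equal $1$ on a spanning forest of the graph formed by the checks of degree two. All multipliers then lie in $A$. Let $\graph'$ have fibre $A$. For each check $c_{i'}=\mu c_i$, put multiplication by $\mu$ on its edge to $u_{i'}$; on all other edges put the identity. In the variables $c'(u_i,\alpha)=\alpha^{-1}c(u_i,\alpha)$, every check of degree two in $\graph'$ becomes an equality.

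Merge the variables which are tied by these equalities, and delete the equality checks. The resulting graph $\graph''$, which may have parallel edges, satisfies the Unit Condition.

Copy a given point of $\cQ$ to all vertices of $\graph'$. After the change of variables, tied variables have equal distributions, so we obtain a point of the polytope of $\graph''$. By Theorem~\ref{thm:main}(1), it is approximated by types of codewords on $\ell$-towers over $\graph''$. (If $\graph''$ has no checks, this is trivial.) Restore the equality checks, with identity permutations on their edges, and undo the change of variables. This gives codewords on $\ell$-towers over $\graph'$ whose types relative to $\graph'$ approach the copied point. Averaging over $A$ shows that their types relative to $\graph$ approach the given point.

\item If $|A|$ is a power of $\ell$, then $\graph'$ is an $\ell$-tower by (T3), and part~1 applies. Otherwise, some cycle has a gain $\mu$ whose order is not a power of $\ell$. Let $u_i$ lie on this cycle, and let $c$ be a codeword on an $\ell$-tower with fibre $\Omega$. Going once around the cycle gives $c(u_i,g\omega)=\mu\,c(u_i,\omega)$ for some $g\in W(\Omega)$. The order of $g$ is a power of $\ell$, so $c$ vanishes on all copies of $u_i$. However, all checks have degree at least two, and hence $\cQ$ contains a point at which $f_i$ is uniform.\qed
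\end{enumerate}

For $q=2$ the group $A$ is trivial, so every odd prime $\ell$ works for every matrix. For $q=3$, and whenever $q$ is odd and $q-1$ is a power of two, the prime $\ell=2$ works for every matrix.

\section{Examples}

In this section we show that two features of Theorem~\ref{thm:main}(1) cannot be removed.

\medskip
\noindent{\bf Boundary points.}
The positivity assumption in the statement on exact realization cannot be omitted. Take the matrix~(\ref{eq:H0}) over $\ff_2$, and let $\ell\ge5$. The checks of degree three bound the sum of any three of the numbers $f_i(1)$ by $2$. Hence $\sum_if_i(1)\le8/3$ on $\cQ$, with equality only when all $f_i(1)=2/3$.

Equality is attained. At each check of degree three, use the three words of weight two with equal probability. At the remaining check, use $1111$ with probability $1/3$ and each word of weight two with probability $1/9$. If a disjoint union of $\ell$-towers realized this point, each tower in it would attain equality. This is impossible, since its degree is not divisible by $3$.

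\medskip
\noindent{\bf Bounded height.}
There is a code satisfying the Unit Condition for which no fixed number $L$ of cyclic lifts suffices, even if their orders are arbitrary. The obstruction is the non-solvability of the alternating group on five symbols; permutations of five symbols were used in a related way in~\cite{CK} to separate cyclic from symmetric operations.

Over $\ff_{29}$, take five variables and the three checks
\[
c_1+5c_2+c_{3+k}=0\qquad(k=0,1,2)\;.
\]
Let $\sigma_0$ be the identity on $B=\{0,1,2,3,4\}$, and let $\sigma_1,\sigma_2$ generate the alternating group on $B$. At check $k$, use the uniform distribution on the words $(\alpha,\sigma_k\alpha,-\alpha-5\sigma_k\alpha)$, $\alpha\in B$. This defines a point of $\cQ$.

Suppose that a codeword $c$ on a cover built from $L$ cyclic lifts has type within $\varepsilon$ of this point. The permutations of the cover lie in an iterated wreath product of $L$ cyclic groups, which is solvable of derived length at most $L$. For $k=1,2$, walk from $u_1$ to $u_2$ through check $k$ and return through check $0$. This gives a permutation $g_k$ of the fibre such that
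\[
c(u_1,\omega)\in B\quad\text{and}\quad c(u_1,g_k\omega)=\sigma_k\,c(u_1,\omega)
\]
for all but a fraction $10\varepsilon$ of the points $\omega$.

The alternating group on $B$ is perfect. Hence some word in the $L$-th derived subgroup of the free group on two generators evaluates to a $5$-cycle at $(\sigma_1,\sigma_2)$. Let $s$ be its length. At $(g_1,g_2)$ this word evaluates to the identity. If $10\varepsilon s<1$, there is an $\omega$ for which the displayed relations hold at every step of the word. The $5$-cycle then fixes $c(u_1,\omega)$, a contradiction. Thus $\varepsilon\ge1/(10s)$.

\medskip
The towers produced by our proofs are very tall, and we have not tried to optimize their height. We do not know whether Theorem~\ref{thm:main}(1) holds for non-commutative rings, nor what form Theorem~\ref{thm:field} should take over rings with zero divisors.

\begin{thebibliography}{99}

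\bibitem{ALM}
T.~Ando, C.-K.~Li and R.~Mathias, ``Geometric means,'' \emph{Linear Algebra Appl.}, vol.~385, 2004.

\bibitem{Axvig}
N.~Axvig, D.~Dreher, K.~Morrison, E.~Psota, L.~C.~P\'erez and J.~L.~Walker, ``Analysis of connections between pseudocodewords,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{CK}
C.~Carvalho and A.~Krokhin, ``On algebras with many symmetric operations,'' arXiv:1406.5061.

\bibitem{EH}
A.~Es-Sahib and H.~Heinich, ``Barycentre canonique pour un espace m\'etrique \`a courbure n\'egative,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math., vol.~1709, Springer, 1999.

\bibitem{Feldman}
J.~Feldman, M.~J.~Wainwright and D.~R.~Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{FSBG}
M.~F.~Flanagan, V.~Skachek, E.~Byrne and M.~Greferath, ``Linear-programming decoding of non-binary linear codes,'' arXiv:0707.4360. Extended version in \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009, arXiv:0804.4384.

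\bibitem{KLVW}
R.~Koetter, W.-C.~W.~Li, P.~O.~Vontobel and J.~L.~Walker, ``Characterizations of pseudo-codewords of LDPC codes,'' arXiv:cs/0508049.

\bibitem{KTZ}
V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y, ``The power of linear programming for general-valued CSPs,'' \emph{SIAM J. Comput.}, vol.~44, 2015, arXiv:1311.4219.

\bibitem{MSC}
D.~G.~M.~Mitchell, R.~Smarandache and D.~J.~Costello, Jr., ``Quasi-cyclic LDPC codes based on pre-lifted protographs,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014.

\bibitem{RT}
N.~Ruozzi and S.~Tatikonda, ``Message-passing algorithms: reparameterizations and splittings,'' arXiv:1002.3239.

\bibitem{Skachek}
V.~Skachek, ``Characterization of graph-cover pseudocodewords of codes over $\ff_3$,'' arXiv:1007.3808.

\bibitem{Vershik}
A.~M.~Vershik, ``Theory of decreasing sequences of measurable partitions,'' \emph{St. Petersburg Math. J.}, vol.~6, 1995.

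\bibitem{VK}
P.~O.~Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078.

\end{thebibliography}

\end{document}
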